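# WHICH REGULARIZATION METHODS ARE BAYESIAN? A CONVERSE TO MAXIMUM ENTROPY ON THE MEAN

Claude

*Autonomous unpublished manuscript*

In linear inverse problems, posterior means are known to yield regularization methods in two ways: exactly, for Gaussian and other elliptical priors, and in the limit, for priors obeying a large deviations principle, as in maximum entropy on the mean (MEM). We prove a converse to each statement. Let the criterion be convex, with compact level sets and a unique minimizer, and let the prior be integrable and at least three-dimensional. If the posterior mean is a regularized solution for every system of one or two linear observations, without noise or along vanishing noise, then the prior is elliptical and the method is least squares. No smoothness is assumed. For priors with a regular density, Csiszár's consistency axiom alone gives the same conclusion. We then consider an infinite-dimensional compact convex parameter set, under boundary and strict convexity conditions met by MEM criteria. There, the Bayes estimators of an arbitrary sequence of priors converge to the regularized solutions if and only if the priors obey large deviation bounds governed by the criterion, up to monotone changes of scale.

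*Key words and phrases.* Moment problems, regularization, Bayesian statistics, elliptical distributions, large deviations.

## 1. Introduction.

**1.1. *The problem.*** An unknown object $x$, for instance a positive measure, is to be recovered from

$$Y=\Phi x+\rho\varepsilon, \tag{1.1}$$

where $\Phi$ is a linear operator with values in $\mathbb R^k$, $\varepsilon$ is a noise and $\rho\ge0$ is its level. A regularization method chooses, among the objects that fit the data, one that minimizes a criterion $J$. A Bayesian method chooses a prior and computes the posterior mean. The criterion and the prior both describe the object, so neither should depend on $\Phi$. We ask when the two methods agree.

Two mechanisms are known.

1. A Gaussian prior gives exactly the method associated with a quadratic criterion. This is the Bayesian reading of smoothing splines; see Wahba (1990). Other elliptical priors behave similarly.
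2. A sequence of priors obeying a large deviations principle gives, in the limit, the method associated with its rate function. For Shannon entropy, see Van Campenhout and Cover (1981) and Csiszár (1984).

Gamboa and Gassiat (1997) developed the second mechanism in order to go beyond quadratic criteria. Their MEM prior is the law of $m^{-1}\sum_{i\le m}Z_i\delta_{u_i}$, where the weights are independent with law $F$ and the grid $(u_i)$ has limiting distribution $P$ on a compact space $U$. The resulting criterion is

$$J_F(gP+\sigma)=\int_U\gamma(g)\,dP+\alpha\,\sigma(U),\qquad \sigma\perp P. \tag{1.2}$$

Here $\gamma$ is the Cramér transform of $F$ and $(-\infty,\alpha)$ is the domain of its Laplace transform. Shannon and Burg entropies are special cases.

These limits have a cost: the posterior collapses onto the reconstruction and retains no uncertainty. Gamboa and Gassiat remark, without proof, that a single infinite-dimensional prior could not produce their reconstructions. They also compare their aim with the axiomatic study of Csiszár (1991). This raises three questions. Which regularization methods are exactly Bayesian? Which Bayes estimators satisfy Csiszár's consistency axiom? Are large deviations and the collapse of the posterior unavoidable?

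**1.2. *Results and earlier work.*** Under the assumptions stated in Section 2, the answers are the following.

1. Let $J$ be convex, with compact level sets and a unique minimizer. If an integrable prior of dimension at least three agrees with $J$ for all $\Phi$ with $k\le2$, without noise or along vanishing noise, then the prior is elliptical and the method is least squares (Theorem 2.1). In particular, no infinite-dimensional integrable prior on positive measures agrees with any such criterion (Corollary 2.2).
2. For a regular density in dimension at least three, the posterior mean is consistent in Csiszár's sense if and only if the prior is elliptical (Theorem 2.3). This covers nonconvex and discontinuous criteria with unique solutions.
3. On an infinite-dimensional compact convex set, under a boundary condition and a strict convexity condition on $J$, three properties of a sequence of priors are equivalent: convergence of the Bayes estimators for $k\le2$, an ordinal form of the large deviations principle, and concentration of the posterior for every $k$ (Theorem 2.4). This applies to (1.2) on probability measures, for moment functions whose level sets are $P$-null.

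Two observations are needed in the first result. With one observation, minimization of the $L^p$-norm, $1<p<\infty$, is exactly Bayesian for a nondegenerate prior if and only if $p\ge2$ (Proposition 2.6).

Friedman and Shimony (1971) and Seidenfeld (1986) exhibited conflicts between conditioning and the maximization of Shannon entropy on a finite set. Hardin (1982) and Eaton (1986) characterized elliptical laws by the linearity of regression. In Theorems 2.1 and 2.3, linearity is a conclusion.

For one fixed operator and Gaussian noise, the posterior mean can often be written as a penalized least squares estimator, with a penalty that depends on the observation model; see Gribonval (2011), Gribonval and Machart (2013) and Gribonval and Nikolova (2021). Liu (2026) characterizes Gaussian priors by requiring a common penalty across noise levels in Gaussian denoising. We consider underdetermined problems and prescribe neither the law of the noise, nor the fidelity term, nor the choice of the regularization parameter. Our results concern posterior means only. With a loss built from the criterion, a convex variational estimator can itself be a Bayes estimator [Burger and Lucka (2014)].

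The main tool is geometric. By a classical observation of Dupin, a hyperplane that turns about its barycenter cuts off a constant mass; see Nagy, Schütt and Werner (2019). We fix one observation and turn the other through half a circle. Every planar marginal of the prior is then invariant under the maps that exchange the ends of parallel chords of the level curves of the criterion. This forces the curves to be ellipses. A maximum principle shows that they are concentric and homothetic.

Section 2 contains the assumptions and the statements. The proofs are in Section 3.

## 2. Exact and asymptotic Bayesian representations.

**2.1. *Notation and assumptions.*** Let $E$ and $V$ be real vector spaces in separating duality, and give $E$ the weak topology. An observation operator is a family $\Phi=(\phi_1,\dots,\phi_k)$ in $V$, acting by $\Phi x=(\langle\phi_i,x\rangle)_{i\le k}$. In the moment problem, $E$ is the space of signed measures on a compact metric space $U$, and $V$ is a dense subspace of $C(U)$ containing the constants.

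ASSUMPTION (H1). The criterion $J:E\to[0,+\infty]$ is convex, its level sets $K_w:=\{J\le w\}$ are compact, and $K_0$ is a single point $x_0$.

This allows hard constraints such as positivity, and criteria such as the $\ell^1$-norm that are neither smooth nor strictly convex. Set

$$h_w(\phi):=\max_{x\in K_w}\langle\phi,x\rangle,\qquad J_\Phi(y):=\inf_{\Phi x=y}J(x),\qquad J(S):=\inf_S J .$$

The function $J_\Phi$ satisfies (H1) on $\mathbb R^k$, with level sets $\Phi K_w$. A point $x$ is *$\Phi$-minimal* if

$$J(x)=J_\Phi(\Phi x)<\infty. \tag{2.1}$$

All the usual regularized solutions have this property. It holds for finite-valued minimizers of $\ell(Y,\Phi x)+\lambda J(x)$, whatever the fidelity term $\ell$ and the possibly data-dependent $\lambda>0$. It also holds for minimizers of $J$ under a feasible constraint $\Phi x\in\mathscr C$.

A *prior* is the law of a random element $X$ of $E$ such that every $\langle\phi,X\rangle$ is an integrable random variable. Its *dimension* is that of the space of centered variables $\langle\phi,X\rangle-\mathbb E\langle\phi,X\rangle$. A *posterior mean* given $Y$ is an $E$-valued function $\hat x(Y)$ such that, for each $\phi$,

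$$\langle\phi,\hat x(Y)\rangle=\mathbb E[\langle\phi,X\rangle\mid Y]\quad\text{a.s.}$$

DEFINITION. The criterion $J$ *represents* the prior for $\Phi$ if there are a random vector $\varepsilon$ independent of $X$ and a sequence $\rho_l\to0$ such that, for each $l$, some posterior mean given $\Phi X+\rho_l\varepsilon$ is almost surely $\Phi$-minimal.

The noiseless case $\varepsilon=0$ is included. Since (2.1) is unchanged when $\Phi$ is rescaled, agreement for all operators at one fixed additive noise also implies representation.

**2.2. *The rigidity theorem.***

THEOREM 2.1. *Assume (H1), and let the prior have dimension at least three. Suppose that $J$ represents it for every $\Phi$ with $k\le2$. Then the prior is elliptical: there are a Hilbert seminorm $|\cdot|$ on $V$ and a symmetric random variable $Z$ such that*

$$\langle\phi,X-x_0\rangle\ \text{ has the law of }\ |\phi|\,Z,\qquad\phi\in V. \tag{2.2}$$

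*Moreover, there are $w^*\in(0,+\infty]$ and an increasing function $r$ such that $|Z|\le r(w^*-)$ a.s. and*

$$h_w(\phi)=\langle\phi,x_0\rangle+r(w)|\phi|,\qquad 0<w<w^*,\ \phi\in V. \tag{2.3}$$

Thus, at all levels reached by the prior, $J$ is an increasing function of a Hilbert distance to $x_0$. In this sense the method is least squares.

REMARK. The converse is classical. For a full-dimensional elliptical prior on $\mathbb R^n$, let $J$ be the associated quadratic form. The $\Phi$-minimal points form an affine subspace. It contains $\mathbb E[X\mid\Phi X]$, hence also $\mathbb E[X\mid Y]$ for any independent noise.

COROLLARY 2.2. *In the moment problem, let the prior be infinite-dimensional and carried by positive measures. Then no criterion satisfying (H1) represents it for every $\Phi$ with $k\le2$.*

**2.3. *The consistency axiom.*** We now dispense with the criterion. Call a probability density $f$ on $\mathbb R^n$ *regular* if it is positive and continuous on an open convex set $D$, vanishes elsewhere, and is bounded by $C(1+\|x\|)^{-n-2}$. A *flat* is an affine subspace. For a flat $L$ meeting $D$, the posterior mean given $X\in L$ is

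$$b(L):=\int_L xf(x)\,dx\Big/\int_L f(x)\,dx .$$

The consistency axiom of Csiszár (1991) says that a new observation that agrees with the current estimate should leave it unchanged. We use only its first instance: for a hyperplane $H$ meeting $D$ and a flat $L\subset H$ of codimension two in $\mathbb R^n$,

$$b(H)\in L\quad\Longrightarrow\quad b(L)=b(H). \tag{2.4}$$

THEOREM 2.3. *For a regular density on $\mathbb R^n$, $n\ge3$, the following are equivalent.*

(i) *The posterior mean satisfies (2.4).*

(ii) *There is a function $J:\mathbb R^n\to(-\infty,+\infty]$, otherwise arbitrary, whose unique minimizer on $L$ is $b(L)$ for every flat $L$ of codimension one or two that meets $D$.*

(iii) *The prior is elliptical.*

**2.4. *Sequences of priors.*** Let $\mathscr X\subset E$ be compact, convex, metrizable and infinite-dimensional. The main example is the set $\mathscr P(U)$ of probability measures on an infinite $U$. Call $\Phi$ *free* if the moment set $\mathscr K_\Phi:=\Phi\mathscr X$ has nonempty interior. Open and closed subsets of $\mathscr X$ are understood in the relative topology.

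ASSUMPTION (H2). $J=+\infty$ outside $\mathscr X$, and there is $\bar w\in(0,+\infty]$ such that $\{J_\Phi<\bar w\}=\operatorname{int}\mathscr K_\Phi$ for every free $\Phi$.

ASSUMPTION (H3). If $G$ is open and $w>J(G)$, then $G$ contains a point $x$ with $J(x)<w$ that is an extreme point of $K_{J(x)}$.

Assumption (H2) is the form taken by the existence criterion of Gamboa and Gassiat [(1997), Theorem 2.4]. Assumption (H3) is automatic when $J$ is strictly convex. It also allows the linear singular term in (1.2).

Let $(Q_m)$ be any sequence of Borel probability measures on $\mathscr X$. For a compact convex $\mathscr C\subset\mathbb R^k$, let

$$\hat x_m(\Phi,\mathscr C):=\mathbb E_{Q_m}[X\mid\Phi X\in\mathscr C],$$

which is defined when the condition has positive probability. Let $\mathscr M(\Phi,\mathscr C)$ be the set of minimizers of $J$ under the constraint $\Phi x\in\mathscr C$. We write $B(y,\rho)$ for a closed Euclidean ball.

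THEOREM 2.4. *Under (H1), (H2) and (H3), the following are equivalent.*

(i) *Let $\Phi$ be free with $k\le2$, let $y\in\operatorname{int}\mathscr K_\Phi$, and let $\mathscr N$ be a neighborhood of $\mathscr M(\Phi,\{y\})$. For each sufficiently small $\rho>0$, the estimator $\hat x_m(\Phi,B(y,\rho))$ is defined and belongs to $\mathscr N$ for all large $m$.*

(ii) *If $S$ is closed, $G$ is open and $J(G)<J(S)$, then $Q_m(G)>0$ for large $m$, and*

$$Q_m(S)/Q_m(G)\longrightarrow0. \tag{2.5}$$

(iii) *Let $\Phi$ be free, with any $k$, and let $\mathscr C$ be a compact convex set whose interior meets $\mathscr K_\Phi$. Then the posterior $Q_m(\,\cdot\mid\Phi X\in\mathscr C)$ is defined for large $m$, and its mass outside any neighborhood of $\mathscr M(\Phi,\mathscr C)$ tends to zero.*

REMARKS. (a) No uniformity in $\Phi$, $y$ or $\rho$ is assumed in (i), and the priors need have no product structure.

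(b) Statement (ii) is an ordinal large deviations principle. Fix a free $\phi_0$ and set $g_m(w):=-\log Q_m\{\langle\phi_0,x\rangle\ge h_w(\phi_0)\}$. For $0<w<w'<\bar w$, (ii) gives $g_m(w')-g_m(w)\to\infty$ and, for large $m$,

$$Q_m(S)\le e^{-g_m(w)}\ \text{ if }J(S)>w,\qquad Q_m(G)\ge e^{-g_m(w)}\ \text{ if }J(G)<w .$$

The usual principle consists of such bounds with $mw$ in place of $g_m(w)$. A change of scale cannot be avoided, because $J$ and $J^2$ define the same method.

PROPOSITION 2.5. *Let $U$ be infinite, let $P$ have support $U$, and suppose that the nonconstant elements of $V$ have $P$-null level sets. Let the support of $F$ have convex hull $\mathbb R_+$, and let its Laplace transform have domain $(-\infty,\alpha)$, $0<\alpha\le\infty$. Then $J_F-\gamma(1)$, restricted to $\mathscr X=\mathscr P(U)$, satisfies (H1), (H2) and (H3).*

**2.5. *One observation.*** Let $V=C[0,1]$, let $E$ be its algebraic dual, and let $1<p<\infty$. Set $J(x)=\|x\|_p^p$ on $L^p[0,1]$ and $J=+\infty$ elsewhere.

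PROPOSITION 2.6. *There is a prior of nonzero dimension that is represented by this criterion for every single noiseless observation if and only if $p\ge2$.*

The priors in question are stable noises. Their analogue on $\mathbb R^2$, a pair of independent symmetric stable variables, shows that Theorem 2.1 fails in dimension two.

## 3. Proofs.

**3.1. *Proof of Theorem 2.1.*** We first state the finite-dimensional result on which both Theorems 2.1 and 2.4 rest.

Let $J:\mathbb R^n\to[0,+\infty]$ be convex with compact level sets, and suppose that the interior $D$ of its domain is nonempty. Fix a real number $w_0$ with $K_{w_0}\subset D$; any negative number will do. A flat is *admissible* if it meets $D$ and misses $K_{w_0}$. Let $\nu$ be a finite measure on $\bar D$ with a finite first moment. For a linear surjection $A:\mathbb R^n\to\mathbb R^k$, consider the following property.

$(\mathrm M_A)$ For $A\nu$-almost every $y$ such that $A^{-1}(y)$ is admissible, the conditional mean of $\nu$ on $A^{-1}(y)$ minimizes $J$ on that flat.

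This property passes to linear images. If $A'$ is surjective and $(\nu,J)$ satisfies $(\mathrm M_{AA'})$, then $(A'\nu,J_{A'})$ satisfies $(\mathrm M_A)$.

PROPOSITION 3.1. *Let $n\ge3$. Assume (H1), and assume $(\mathrm M_A)$ for all $A$ with $k\le2$. Write $w_0^+=\max(w_0,0)$. Then, for $w>w_0^+$,*

$$T(w):=\nu\{x:\langle a,x\rangle>h_w(a)\}$$

*does not depend on $a\ne0$. Suppose that $T$ is not identically zero, and let $w^*=\sup\{w:T(w)>0\}$. Then there are a point $c$, a Euclidean norm $|\cdot|$ and a continuous increasing function $r$ such that*

$$h_w(a)=\langle a,c\rangle+r(w)|a|,\qquad w_0^+<w<w^*, \tag{3.1}$$

*and $\nu$ is carried by the closure of the union of these ellipsoids.*

This is proved in Sections 3.2–3.4.

Now take the assumptions of Theorem 2.1. Let $\Psi=(\psi_1,\psi_2,\psi_3)$ be such that the law $\nu$ of $\Psi X$ is not carried by a plane. Let $A$ be a surjection with $k\le2$, and set $\Phi=A\Psi$ and $Y_l=\Phi X+\rho_l\varepsilon$. Write $\hat x_l$ for the $\Phi$-minimal posterior mean and $b(\Phi X)=\mathbb E[\Psi X\mid\Phi X]$.

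By independence, $\Psi\hat x_l=\mathbb E[b(\Phi X)\mid Y_l]$. Hence, for every bounded continuous $b'$,

$$\mathbb E\|\Psi\hat x_l-b(\Phi X)\|\le2\,\mathbb E\|b(\Phi X)-b'(Y_l)\| .$$

Let $l\to\infty$ and then approximate $b$ by $b'$ in $L^1$. Along a subsequence we obtain $\Psi\hat x_l\to b(\Phi X)$ and $\Phi\hat x_l\to\Phi X$ almost surely.

With $k=1$, this shows that $\nu$ is carried by every closed half-space containing the domain of $J_\Psi$. So the interior $D$ of that domain is nonempty, and $\nu$ is carried by $\bar D$. Next,

$$J_\Psi(\Psi\hat x_l)\le J(\hat x_l)=J_\Phi(\Phi\hat x_l).$$

The function $J_\Psi$ is lower semicontinuous and $J_\Phi$ is continuous on $AD$. Thus $J_\Psi(b(\Phi X))\le J_\Phi(\Phi X)$ a.s. on $\{\Phi X\in AD\}$. This is $(\mathrm M_A)$ with $w_0<0$.

Proposition 3.1 applies, and $T\not\equiv0$ because $\nu$ is not a point mass. Letting $w\downarrow0$ in (3.1) gives $c=\Psi x_0$ and $r(0+)=0$. Therefore $\nu\{\langle a,x-c\rangle>t|a|\}$ is independent of $a\neq0$ for every $t>0$. This proves (2.2) and (2.3) on the span of $\Psi$, with the normalization

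$$|\phi|:=\mathbb E|\langle\phi,X-x_0\rangle| .$$

Let $V_0$ be the space of those $\phi$ for which $\langle\phi,X\rangle$ is a.s. constant. Every $\phi\notin V_0$ belongs to a triple as above, so $\mathbb E\langle\phi,X-x_0\rangle=0$ outside $V_0$, and by linearity everywhere. Thus $|\cdot|$ is a norm on $V/V_0$. It is Euclidean on every plane of that space, so it satisfies the parallelogram law. Any two elements outside $V_0$ are linked by overlapping triples, so $Z$, $w^*$ and $r$ do not depend on the triple. Finally, (2.2) is trivial on $V_0$, and (2.3) extends to $V_0$ by continuity of $h_w$ on finite-dimensional subspaces. □

PROOF OF COROLLARY 2.2. Otherwise (2.2) holds with $Z\ne0$. Nonnegative functions span $V$, so some $\phi\ge0$ has $|\phi|>0$. Since $\langle\phi,X\rangle\ge0$, the symmetric variable $Z$ is bounded, say by $R$. If $\Psi$ consists of $n$ orthonormal elements, then $\|\Psi(X-x_0)\|\le R$ a.s. Hence $n\,\mathbb EZ^2\le R^2$ for all $n$, which is impossible. □

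**3.2. *Equal tails.*** We need Dupin's observation for arbitrary measures and nonsmooth criteria. Write $a_\theta=(\cos\theta,\sin\theta)$.

LEMMA 3.2. *In the setting preceding Proposition 3.1, let $n=2$, and assume $(\mathrm M_{a_\theta})$ for almost every $\theta$. Then, for $w>\max(w_0,\min J)$, the mass $\nu\{\langle a_\theta,x\rangle>h_w(a_\theta)\}$ does not depend on $\theta$.*

PROOF. Define

$$j(\theta,t):=\inf\{J(z):\langle a_\theta,z\rangle\ge t\},\qquad W_x(\theta):=j(\theta,\langle a_\theta,x\rangle). \tag{3.2}$$

The function $j$ is lower semicontinuous, and it is convex and nondecreasing in $t$. It is locally bounded on the open set $O=\{(\theta,t):t<\sup_D\langle a_\theta,\cdot\rangle\}$, so it is locally Lipschitz in $t$ there, uniformly in $\theta$. If a minimizer in (3.2) has norm at most $R$, then $j(\theta',t-R|\theta'-\theta|)\le j(\theta,t)$. Hence $j$ is locally Lipschitz on $O$.

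We have $W_x(\theta)>w$ if and only if $\langle a_\theta,x\rangle>h_w(a_\theta)$. Let $g$ be smooth and increase from $0$ to $1$, with $g'$ compactly supported in $(\max(w_0,\min J),\infty)$, and set $g(\infty)=1$. By monotone approximation, it suffices to show that $\int g(W_x(\theta))\,\nu(dx)$ is constant.

STEP 1. *If $L$ is a supporting line of $\bar D$, every point $x$ in the support of $\nu|_L$ minimizes $J$ on $L$.*

Let $z\in L\setminus\{x\}$ with $J(z)<\infty$, and fix $z'\in D$. Let $S\subset L$ be a closed segment centered at $x$ that misses $z$. Turn $L$ through a small angle $\eta$ about each point of $S$, in the sense that moves $z$ to the side of $D$. The resulting parallel lines fill a strip. Each crosses $(z,z']\subset D$ within $O(\eta)$ of $z$, where $J\le J(z)+O(\eta)$ by convexity. Each misses $K_{w_0}$, which is compact and disjoint from $L$.

For almost every small $\eta$, the barycenter of $\nu$ on the strip therefore satisfies $J\le J(z)+O(\eta)$. As $\eta\to0$, the indicator of the strip tends to that of $S$. So the barycenter of $\nu|_S$ lies in $K_{J(z)}$. Shrinking $S$ gives $J(x)\le J(z)$.

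STEP 2. *For $\nu$-almost every $x$, the function $g\circ W_x$ is absolutely continuous on the circle, with total variation at most $2$.*

Each set $\{W_x>w\}$ is an arc, since it consists of the directions that strictly separate $x$ from $K_w$. This bounds the variation.

Let $N_x$ be the closed arc of outer normals to $\bar D$ at $x$, which is empty if $x\in D$. Outside $N_x$, the function $W_x$ is locally Lipschitz. Only countably many supporting lines meet $\bar D$ in more than one point. By Step 1, for almost every $x$ we therefore have $W_x=J(x)$ on all of $N_x$. Since $W_x$ is lower semicontinuous and at most $J(x)$, it is continuous at each point of $N_x$, as a map into $[0,+\infty]$. Thus $g\circ W_x$ is continuous, of bounded variation, and locally Lipschitz outside at most two points. It is therefore absolutely continuous.

STEP 3. Set $c(\theta,t)=g'(j(\theta,t))\,\partial_t^+j(\theta,t)$ on $O$, and $c=0$ elsewhere. Let $b_\theta(t)$ be the conditional mean on the line $\langle a_\theta,\cdot\rangle=t$, and let $\dot a_\theta$ be the derivative of $a_\theta$. We claim that, for almost every $(\theta,x)$, with $t=\langle a_\theta,x\rangle$,

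$$\frac{d}{d\theta}\,g(W_x(\theta))=c(\theta,t)\,\langle\dot a_\theta,x-b_\theta(t)\rangle. \tag{3.3}$$

Both sides vanish almost everywhere where $\theta\in N_x$ or $g'(j(\theta,t))=0$. In the remaining case $j(\theta,t)>\max(w_0,\min J)$. The line is then admissible and, by convexity, the minimum in (3.2) is attained on it. So $b=b_\theta(t)$ satisfies $J(b)=W_x(\theta)$.

Let $p'$ be a subgradient of $j(\theta',\cdot)$ at $\langle a_{\theta'},x\rangle$. Since $j(\theta',\langle a_{\theta'},b\rangle)\le J(b)$ and $\langle a_\theta,x-b\rangle=0$,

$$W_x(\theta')-W_x(\theta)\le p'\,\langle a_{\theta'}-a_\theta,x-b\rangle. \tag{3.4}$$

If $j(\theta,\cdot)$ is differentiable at $t$, then $p'\to\partial_tj(\theta,t)$ as $\theta'\to\theta$ [Rockafellar (1970), Theorem 24.5]. Using (3.4) on both sides of $\theta$ gives (3.3) wherever $W_x$ is differentiable.

For each $\theta$ there remain countably many $t$, and only lines of positive mass matter. The nonatomic part of $\nu$ charges at most countably many lines, and at most countably many lines contain two atoms. Outside countably many directions, a line of positive mass therefore has all its mass at one point $x$. Then $b=x$, and (3.4) shows that both sides of (3.3) vanish.

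STEP 4. By Step 2 and Fubini's theorem, $\int g(W_x(\theta))\,\nu(dx)$ is absolutely continuous. For almost every $\theta$, its derivative is the absolutely convergent integral of (3.3). This integral is zero, as one sees by conditioning on $\langle a_\theta,x\rangle$. □

**3.3. *Balanced families of convex bodies.*** A *nest* is a family of convex bodies $(K_w)_{w\in I}$ in $\mathbb R^n$, indexed by an open interval $I=(w_-,w_+)$, whose support functions $h_w(a)$ are continuous and strictly increasing in $w$ for each $a\ne0$. Its union $\Omega$ is open and convex.

PROPOSITION 3.3. *Let $(K_w)$ be a nest in $\mathbb R^n$, $n\ge2$, and let $\nu$ be a finite measure on $\bar\Omega$ with a finite first moment. Assume the following.*

(a) *For each $w\in I$, the mass $T(w)=\nu\{\langle a,x\rangle>h_w(a)\}$ is positive and independent of $a\ne0$.*

(b) *Let $a,a'$ be linearly independent, and let $\nu^t$ be the conditional law on $H_t=\{\langle a,x\rangle=t\}$. For $a\nu$-almost every $t$ and every $w$ such that $H_t$ meets $\operatorname{int}K_w$,*

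$$\nu^t\Big\{\langle a',x\rangle>\max_{K_w\cap H_t}\langle a',\cdot\rangle\Big\}=\nu^t\Big\{\langle a',x\rangle<\min_{K_w\cap H_t}\langle a',\cdot\rangle\Big\}.$$

*Then the $K_w$ are concentric homothetic ellipsoids.*

We need two lemmas. Let $K$ be a planar convex body. Call a chord *proper* if it meets the interior of $K$. For a direction $e$, let $s_e:\partial K\to\partial K$ exchange the ends of each proper chord parallel to $e$ and fix the other points. These involutions go back to John (1941); see also Tabachnikov (2021). For smooth curves and densities, the next lemma amounts to the characterization of conics by the Joachimsthal integral [Arnold and Tabachnikov (2021)].

LEMMA 3.4. *If a probability measure $\mu$ on $\partial K$ is invariant under $s_e$ for almost every $e$, then $K$ is an ellipse and $\mu$ is the affine image of the uniform law on a circle.*

PROOF. Call $e$ *good* if $\mu$ is $s_e$-invariant and no boundary segment is parallel to $e$. Almost every direction is good, and then $s_e$ is an orientation-reversing homeomorphism.

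A point has uncountably many images under these maps, so $\mu$ has no atoms. Good directions are dense, so if one end of a proper chord is in the support, the other is too. Any two boundary points are joined by a finite chain of proper chords. Hence the support is $\partial K$.

Parametrize $\partial K$ by $\mu$-mass, through a homeomorphism $z:\mathbb R/\mathbb Z\to\partial K$. For good $e$ there is a constant $c_e$ such that

$$s_e(z(t))=z(c_e-t). \tag{3.5}$$

Suppose that $z([t_1,t_2])$ is a maximal boundary segment. Choose $t<t_1$ and $t'>t_2$ close to its ends so that the chord from $z(t)$ to $z(t')$ is proper and has a good direction $e$. By (3.5), $s_e$ fixes $z((t+t')/2)$. This point lies inside a segment transversal to $e$, which is impossible. So $K$ is strictly convex. By (3.5) and continuity, the direction of the chord from $z(t)$ to $z(t')$ depends only on $t+t'$.

Put $z_i=z(i2^{-q})$ with $q\ge3$. The hexagon $z_0z_3z_4z_1z_2z_5$ has parallel opposite sides. By the converse of Pascal's theorem, its vertices lie on a conic. The same holds for any six consecutive $z_i$. Five points, no three of them collinear, determine a conic. So all the $z_i$ lie on one nondegenerate conic, which is the same for all $q$. By density, $\partial K$ is an ellipse.

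After an affine change of coordinates, $\partial K$ is a circle and the $s_e$ are orthogonal reflections. Hence $\mu$ is uniform. □

LEMMA 3.5. *Let $\pi$ be a finite measure on $(w_-,w_+]$ with $\pi((w,w_+])>0$ for all $w\in I$. Let $\xi$ be $\pi$-integrable, continuous on $I$, and continuous at $w_+$ if $\pi\{w_+\}>0$. Suppose that, for each $w\in I$, there is a positive nonincreasing function $\kappa_w$ such that*

$$\int_{v>w}(\xi_v-\xi_w)\,\kappa_w(v)\,\pi(dv)=0, \tag{3.6}$$

*the integral being absolutely convergent. Then $\xi$ is constant.*

PROOF. We may assume that $\int\xi\,d\pi=0$. The function $\Xi(w)=\int_{v>w}\xi_v\,\pi(dv)$ is right-continuous, and $\Xi(w_-)=\Xi(w_+)=0$. Suppose that $M=\sup\Xi>0$. Let $u>w_-$ be the smallest point with $\max(\Xi(u-),\Xi(u))=M$.

If $u=w_+$, then $\pi$ has an atom there and $\xi_u>0$. But whenever $\xi_u>0$, the function $\Xi$ is nonincreasing near $u$, which contradicts the choice of $u$. So $u\in I$ and $\xi_u\le0$, and consequently $\Xi(u)=M$.

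For $s>0$, the set $S_s=\{v>u:\kappa_u(v)>s\}$ is empty or is an interval with left end $u$. By maximality of $\Xi(u)$,

$$\int_{S_s}(\xi_v-\xi_u)\,\pi(dv)\ge\int_{S_s}\xi_v\,\pi(dv)\ge0 .$$

The middle term tends to $M$ as $s\to0$. Integration over $s$ contradicts (3.6). Applying the same argument to $-\xi$, we obtain $\Xi\equiv0$. So $\xi=0$ almost everywhere, and then everywhere by (3.6). □

PROOF OF PROPOSITION 3.3. Set

$$c_w(a)=\tfrac12\big(h_w(a)-h_w(-a)\big),\qquad r_w(a)=\tfrac12\big(h_w(a)+h_w(-a)\big).$$

We must show that $c_w$ is linear and independent of $w$, that $r_w$ satisfies the parallelogram law, and that $r_w(a)/r_w(a')$ is independent of $w$. Each statement involves only a plane of directions, and (a) and (b) pass to planar images. We may therefore take $n=2$. We also remove the mass in $\bigcap_wK_w$, which preserves (a) and (b).

STEP 1. *The outer boundary.* For a direction $e$, let $p_e$ be the projection along $e$, and let

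$$S_w^\pm=(\operatorname{int}K_w\pm\mathbb R_+e)\setminus K_w .$$

By (b), the restrictions of $\nu$ to $S_w^+$ and $S_w^-$ have the same image under $p_e$.

If $\Omega$ is bounded, we add $K_{w_+}=\bar\Omega$ to the family. If it is unbounded, we claim that $\nu(\partial\Omega)=0$. Choose $e$ with $\Omega+\mathbb R_+e\subset\Omega$. Taking $a=e$ in (a) gives $T(w)\to0$ as $w\uparrow w_+$. Hence every supporting line of $\bar\Omega$ is null. Also $\nu(S_w^+)\le\nu(\Omega\setminus K_w)\to0$. Every point of $\partial\Omega$ outside the supporting lines parallel to $e$ belongs to $S_w^-$ for large $w$. The claim follows from Fatou's lemma.

In both cases, almost every $x$ lies on exactly one curve $\partial K_{W(x)}$. Disintegrate $\nu=\int\nu_w\,\pi(dw)$ along $W$. By (a), $\pi((w,w_+])>0$ for $w\in I$.

STEP 2. *Almost every curve is an ellipse.* Fix $e$. Let $\Sigma^+$ and $\Sigma^-$ be the sets of points $x$ that are, respectively, the forward and the backward end of a proper chord of $K_{W(x)}$ parallel to $e$. The map $x\mapsto(p_ex,W(x))$ is a Borel bijection from each of them onto $\{(t,v):t\in\operatorname{int}p_eK_v\}$.

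By the first observation of Step 1, the two image measures agree on the sets $\Lambda\times(w,w_+]$, where $w\in I$ and $\Lambda\subset\operatorname{int}p_eK_w$ is Borel. These sets are stable under intersection and generate the Borel sets of the range, and countably many of them cover it. So the two measures are equal. This says that $\nu$ is invariant under $s_e$, applied curve by curve.

By Fubini's theorem, $\pi$-almost every $\nu_w$ is invariant under almost every $s_e$. By Lemma 3.4, $K_w$ is then an ellipse, and under $\nu_w$ the variable $\langle a,x\rangle$ has the arcsine law with center $c_w(a)$ and half-width $r_w(a)$.

STEP 3. *The centers.* Fix $a$, omit it from the notation, and write $\delta=c_w-c_v$. Only the curves with $v>w$ contribute to $T(w)$. Equality of the tails in the directions $a$ and $-a$ reads

$$\int_{v>w}\Big(\arcsin\frac{r_w+\delta}{r_v}-\arcsin\frac{r_w-\delta}{r_v}\Big)\,\pi(dv)=0 .$$

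This is (3.6) for $\xi=c$, with

$$\kappa_w(v)=\int_{-1}^1\big(r_v^2-(r_w+\tau\delta)^2\big)^{-1/2}\,d\tau .$$

The expression in parentheses factors as

$$\big[(r_v+\tau c_v)-(r_w+\tau c_w)\big]\,\big[(r_v-\tau c_v)-(r_w-\tau c_w)+2r_w\big].$$

Each of $r_v\pm\tau c_v$ is a convex combination of $h_v(a)$ and $h_v(-a)$. Both factors are therefore positive and increasing in $v>w$, so $\kappa_w$ is positive and decreasing. The function $c_v$ is integrable, being a conditional mean of $\langle a,x\rangle$. By Lemma 3.5, $c_w(a)$ is independent of $w$. By Step 2 it is linear in $a$.

STEP 4. *The shapes.* Write $r_w=r_w(a)$ and $\tilde r_w=r_w(a')$. Equality of the tails in these two directions now reads

$$\int_{v>w}\Big(\arcsin\frac{r_w}{r_v}-\arcsin\frac{\tilde r_w}{\tilde r_v}\Big)\,\pi(dv)=0 .$$

For the bounded function $\xi=r/(r+\tilde r)$,

$$\frac{r_w}{r_v}-\frac{\tilde r_w}{\tilde r_v}=(\xi_w-\xi_v)(r_w+\tilde r_w)\Big(\frac1{r_v}+\frac1{\tilde r_v}\Big).$$

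So (3.6) holds with the positive decreasing kernel

$$\kappa_w(v)=\Big(\frac1{r_v}+\frac1{\tilde r_v}\Big)\int_0^1\Big[1-\Big(\tau\frac{r_w}{r_v}+(1-\tau)\frac{\tilde r_w}{\tilde r_v}\Big)^2\Big]^{-1/2}d\tau .$$

By Lemma 3.5, $r_w/\tilde r_w$ is constant. The bodies are thus concentric and homothetic, and by Step 2 they are ellipses. □

**3.4. *Proof of Proposition 3.1.*** Lemma 3.2, applied to planar images, shows that $T(w)$ is independent of $a$.

If $T(w)>0$, then $K_w\subset D$. Otherwise an outer normal to $\bar D$ at a point of $K_w\cap\partial D$ would give $T(w)=0$. Since $J$ is continuous on $D$, it follows that $K_w\subset\operatorname{int}K_v$ for $v>w$. Moreover, $h_w(a)$ is concave in $w$. Thus $(K_w)_{w_0^+<w<w^*}$ is a nest.

Its union is $\{J<w^*\}$, whose closure is $\bar D$ if $w^*=\infty$ and $K_{w^*}$ otherwise. This closure carries $\nu$, because $T(w)=0$ for $w>w^*$.

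It remains to check condition (b) of Proposition 3.3. Add a third independent form to $a$ and $a'$, and pass to the image in $\mathbb R^3$. Each $H_t$ is now a plane. For every direction of lines in these planes, the hypothesis with $k=2$ says that the conditional mean minimizes $J$ on almost every admissible line. These conditional means can be chosen jointly measurable in $t$, the direction and the point, as limits of averages over dyadic strips.

By Fubini's theorem, for almost every $t$ such that $H_t$ meets $D$, the pair $(\nu^t,J|_{H_t})$ satisfies the hypothesis of Lemma 3.2. If $H_t$ meets $\operatorname{int}K_w$, then $w>\min_{H_t}J$. The lemma, used for two opposite directions, gives (b). Proposition 3.3 now yields (3.1). □

**3.5. *Proof of Theorem 2.3.*** For an elliptical prior, $b(L)$ is the orthogonal projection of the center onto $L$ in the associated Euclidean structure. So (iii) implies (ii), and (ii) clearly implies (i). Assume (i).

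Let $T(a,t)=\int_{\langle a,x\rangle>t}f$. Where $H=\{\langle a,x\rangle=t\}$ meets $D$, differentiation under the integral shows that $T$ is of class $C^1$, with

$$dT=p(a,t)\,\big(\langle da,b(H)\rangle-dt\big). \tag{3.7}$$

Here $p(a,t)>0$ is the density of $\langle a,X\rangle$ at $t$. The same formula holds for the restriction of $f$ to a hyperplane meeting $D$.

STEP 1. Fix $x\in D$. For a unit vector $a$, let $H_a$ be the hyperplane through $x$ with normal $a$, and set $T_x(a)=T(a,\langle a,x\rangle)$. By (3.7), the gradient $N(a)$ of $T_x$ on the sphere is a positive multiple of $b(H_a)-x$. We show that every critical point of $T_x$ is a global extremum.

Let $a_0$ be critical, and suppose that $\langle N(a),a_0\rangle=0$ with $a\ne\pm a_0$. Then $L=H_a\cap H_{a_0}$ contains both $b(H_a)$ and $b(H_{a_0})=x$. By (2.4), $b(H_a)=b(L)=x$, so $a$ is critical.

Consequently, every noncritical $a$ lies on the great sphere $N(a)^\perp$, which contains no critical point. For $n\ge3$ these great spheres are connected and meet pairwise. So the noncritical set is connected, and $\langle N(a),a_0\rangle$ has a constant sign on it. Thus $T_x$ is monotone, in the same sense, along all meridians from $a_0$ to $-a_0$. This proves the claim.

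STEP 2. For $0<u<1/2$, define $q_u(a)$ by $T(a,q_u(a))=u$. This function is homogeneous and $C^1$ away from the origin. Let $x$ be the barycenter of the hyperplane $\{\langle a,\cdot\rangle=q_u(a)\}$. Then $a$ is critical for $T_x$, with value $u<1/2$. Since $T_x(-a)=1-u$, it is a global minimum. Hence $\langle a',x\rangle\le q_u(a')$ for all $a'$, with equality at $a$.

So $q_u$ is the support function of a compact convex set. Since $q_u$ is $C^1$, each supporting hyperplane touches this set at one point only, which is its barycenter. Indexed by $w=-u$, these sets form a nest with union $D$, and condition (a) of Proposition 3.3 holds.

STEP 3. Let a hyperplane $H$ meet the interior of one of these bodies $K$. Let $L\subset H$ be a flat of codimension two that supports $K\cap H$ at $z$. It misses $\operatorname{int}K$, so it lies in a supporting hyperplane $H'$ of $K$. Then $z=b(H')$, and (2.4) gives $b(L)=z$.

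The support function of the strictly convex body $K\cap H$ is $C^1$, with the contact point as its gradient. By (3.7) in $H$, the mass cut off by $L$ has zero derivative with respect to the normal of $L$. The sphere of these normals is connected, so this mass is constant, and (b) holds.

Proposition 3.3 gives $q_u(a)=\langle a,c\rangle+r(u)|a|$ for all $u<1/2$. This is (iii). □

**3.6. *Proof of Theorem 2.4.*** We first record some consequences of (H2). For free $\phi$, the function $w\mapsto h_w(\phi)$ is continuous and strictly increasing on $[0,\bar w)$, with limit $\max_{\mathscr X}\langle\phi,\cdot\rangle$. Elements of $V$ that are not free are constant on $\mathscr X$. By separation, $\{J<\bar w\}$ is dense in $\mathscr X$, so $J\le\bar w$ on $\mathscr X$. We set $K_{\bar w}=\mathscr X$.

*(ii) implies (iii).* Let $G=\{x\in\mathscr X:\Phi x\in\operatorname{int}\mathscr C\}$. This open set is nonempty, so $J(G)<\infty$. By convexity, $J(G)$ equals the minimum of $J$ on $\Phi^{-1}\mathscr C$. If $\mathscr N$ is an open neighborhood of $\mathscr M(\Phi,\mathscr C)$, compactness gives $J(\Phi^{-1}\mathscr C\setminus\mathscr N)>J(G)$. Now apply (2.5).

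*(iii) implies (i).* By (iii), every accumulation point of $\hat x_m(\Phi,B(y,\rho))$ lies in the compact convex set $K_{J_\Phi(y)}\cap\Phi^{-1}B(y,\rho)$. As $\rho\downarrow0$, these sets decrease to $\mathscr M(\Phi,\{y\})$.

*(i) implies (ii).* Assume (i). Given numbers $\epsilon_m\in(0,1]$, indexed by some subsequence, define

$$\Gamma:=\Big\{x\in\mathscr X:\ \limsup_m Q_m(G)/\epsilon_m>0\ \text{ for every open }G\ni x\Big\}.$$

This set is closed. By compactness, $Q_m(S)=o(\epsilon_m)$ for every closed $S$ that misses $\Gamma$. In particular $\Gamma$ is nonempty.

LEMMA 3.6. *The closed convex hull of $\Gamma$ is $K_w$ for some $w\in[0,\bar w]$.*

PROOF. Let $\Phi$ be free with $k=2$. Let $\tau(\theta)$ be the support function of $\Phi\Gamma$ at $a_\theta$. Define $j$ from $J_\Phi$ as in (3.2), and set $\omega(\theta)=j(\theta,\tau(\theta))\in[0,\bar w]$.

Where $\tau$ is below the support function of $\mathscr K_\Phi$, the function $\omega$ is locally Lipschitz and less than $\bar w$. Elsewhere it equals $\bar w$. Being lower semicontinuous, it is continuous.

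Suppose that $0<\omega(\theta)<\bar w$ and that $\tau$ is differentiable at $\theta$. The line $\langle a_\theta,\cdot\rangle=\tau(\theta)$ then meets $\operatorname{int}\mathscr K_\Phi$, and it touches $\Phi\Gamma$ at a single point $z$. Fix $\eta>0$. For small $\rho$, the closed strip of half-width $\rho$ about this line meets $\Phi\Gamma$ only within the open ball of radius $\eta$ about $z$. The rest of the strip has mass $o(\epsilon_m)$, while the whole strip has mass at least a positive multiple of $\epsilon_m$ along a further subsequence.

Along that subsequence, the conditional mean of $\Phi X$ on the strip is eventually within $2\eta$ of $z$. By (i) with $k=1$, for small $\rho$ it is also eventually within $\eta$ of the minimizers of $J_\Phi$ on the line. Hence $J_\Phi(z)=\omega(\theta)$.

Since $\tau(\theta')=\langle a_{\theta'},z\rangle+o(|\theta'-\theta|)$, we obtain $\omega(\theta')\le\omega(\theta)+o(|\theta'-\theta|)$. Thus $\omega'=0$ almost everywhere on the open set $\{0<\omega<\bar w\}$. By continuity, $\omega$ is a constant $w$.

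If $w>0$, this means that $\tau$ is the support function of $\Phi K_w$. If $w=0$, it means that $\Phi\Gamma=\{\Phi x_0\}$. By strict monotonicity of $h_w$, two planes of observations with a common direction give the same $w$. So $w$ does not depend on $\Phi$, and $\Gamma$ has the same support function as $K_w$. □

Fix a free $\phi_0$ and $w\in(0,\bar w)$, and set

$$t_m:=Q_m\{\langle\phi_0,x\rangle\ge h_w(\phi_0)\}.$$

By (i), applied at a point slightly above $h_w(\phi_0)$, we have $t_m>0$ for large $m$.

STEP 1. *If $S$ is closed and $J(S)>w$, then $Q_m(S)=O(t_m)$.*

Otherwise take $\epsilon_m=Q_m(S)$ along a subsequence where $t_m/\epsilon_m\to0$. Then $\Gamma$ meets $S$, so its closed convex hull is $K_v$ with $v>w$. Hence $\Gamma$ meets the open set $\{\langle\phi_0,x\rangle>h_w(\phi_0)\}$, whose mass is at most $t_m$. This is a contradiction.

STEP 2. *For the same sets, $Q_m(S)=o(t_m)$.*

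By separation and compactness, we may take $S=\{\langle\psi,x\rangle\ge h_u(\psi)\}$, with $\psi$ free and $w<u<\bar w$. Suppose that $Q_m(S)\ge c_1t_m$ along a subsequence, where $c_1>0$. Fix $w<w_0<v<v'<u$. By Step 1, $Q_m\{\langle\psi,x\rangle\ge h_v(\psi)\}\le c_2t_m$ for large $m$.

Let $n\ge4$. Since $\mathscr X$ is infinite-dimensional, $\psi$ is the first component of a free $\Psi$ with $n$ components. By Step 1, the measures $\Psi Q_m/t_m$ are bounded on compact subsets of $\mathscr K_\Psi\setminus\Psi K_w$. Extract a vague limit there, and let $\nu$ be its restriction to the complement of $\Psi K_{w_0}$. This is a finite measure, because $\Psi K_w\subset\operatorname{int}\Psi K_{w_0}$.

We check $(\mathrm M_A)$ for $(\nu,J_\Psi)$ when $k\le2$. Let $y$ be in the support of $A\nu$, with $A^{-1}(y)$ admissible. For all but countably many small $\rho$, the tube $A^{-1}B(y,\rho)$ misses $\Psi K_{w_0}$ and has positive mass and a null boundary. The barycenter of $\nu$ on it is then the limit of $\Psi\hat x_m(A\Psi,B(y,\rho))$. By (i), as $\rho\to0$ this barycenter approaches the set of minimizers of $J_\Psi$ on $A^{-1}(y)$. By the Lebesgue–Besicovitch differentiation theorem, for almost every $y$ it also tends to the conditional mean. So $(\mathrm M_A)$ holds.

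Proposition 3.1 applies, with $w^*\ge u$, $T(v')\ge c_1$ and $T(v)\le c_2$. Normalize the norm in (3.1) so that the first coordinate form has norm one. Then $r(v)$ and $r(v')$ are the half-widths of $K_v$ and $K_{v'}$ in the direction $\psi$. In the corresponding Euclidean structure on $\mathbb R^n$, the measure $\nu$ is carried by the ball about $c$ whose radius $R$ is the half-width of $\mathscr X$ in that direction. Neither $R$ nor $\delta=r(v')-r(v)>0$ depends on $n$.

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^n$. Averaging over directions gives

$$T(v)=\int\mathbb P\big(|x-c|\,\Theta_1>r(v)\big)\,\nu(dx),$$

and similarly for $v'$. The density of $s\Theta_1$ is proportional to $(s^2-t^2)_+^{(n-3)/2}$. For $t\ge0$ and $s\le R$,

$$\big(s^2-(t+\delta)^2\big)_+\le(1-\delta^2/R^2)\,(s^2-t^2)_+ .$$

Therefore

$$c_1\le T(v')\le(1-\delta^2/R^2)^{(n-3)/2}\,T(v)\le(1-\delta^2/R^2)^{(n-3)/2}c_2 .$$

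This is impossible for large $n$.

STEP 3. Let $S$ be closed and $G$ open, with $J(G)<J(S)$. Since $G$ is nonempty, $J(G)<\bar w$. By (H3), $G$ contains an extreme point $x$ of $K_w$, where $w=J(x)<\min(J(S),\bar w)$.

Suppose that $w>0$, and take $\epsilon_m=t_m$ along any subsequence. Then $\Gamma$ meets $\{\langle\phi_0,\cdot\rangle\ge h_w(\phi_0)\}$, and $\Gamma\subset K_w$ by Step 2. By Lemma 3.6, its closed convex hull is $K_w$. Milman's converse to the Krein–Milman theorem states that a closed set whose closed convex hull is compact contains all extreme points of that hull. So $x\in\Gamma$. Since the subsequence was arbitrary, $\liminf Q_m(G)/t_m>0$. Together with Step 2, this gives (2.5).

If $w=0$, Step 2 at small positive levels shows that every closed set missing $x_0$ has mass tending to zero. So $Q_m(S)\to0$ and $Q_m(G)\to1$. □

**3.7. *Proof of Proposition 2.5.*** The function $\gamma$ is finite and strictly convex on $(0,\infty)$, with slopes less than $\alpha$. The functional $J_F$ is convex and lower semicontinuous, being a Legendre transform [Gamboa and Gassiat (1997), Proposition 3.6]. For a probability measure $gP+\sigma$, with $s=\int g\,dP$, Jensen's inequality gives

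$$J_F(gP+\sigma)\ge\gamma(s)+\alpha(1-s)\ge\gamma(1),$$

with equality throughout only for $P$. This proves (H1).

Set $\bar w=\gamma(0)+\alpha-\gamma(1)$, and let $\Phi$ be free. A measure whose moments lie on $\partial\mathscr K_\Phi$ is carried by a level set of a nonconstant element of $V$, so it is singular. Hence $J_\Phi=\bar w$ on the boundary. The moments of densities bounded away from $0$ and $\infty$ form a dense convex subset of $\mathscr K_\Phi$, so $J_\Phi$ is finite in the interior. If $\bar w<\infty$, convexity on segments from $\Phi P$ to the boundary gives $J_\Phi<\bar w$ in the interior. This proves (H2).

By strict convexity of $\gamma$, an absolutely continuous measure with finite criterion is an extreme point of its own level set. Given $gP+\sigma$ with finite criterion, approximate $\sigma$ weakly by positive measures $g_lP$ of the same mass. Since $\gamma(g+g_l)\le\gamma(g)+\alpha g_l$, we have $J_F((g+g_l)P)\le J_F(gP+\sigma)$. This proves (H3). □

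**3.8. *Proof of Proposition 2.6.*** Let $q=p/(p-1)$. If $p\ge2$, then $1<q\le2$. Let $X$ be the symmetric $q$-stable noise, with

$$\mathbb E\,e^{i\langle\phi,X\rangle}=e^{-\|\phi\|_q^q}.$$

It is realized in $E$ by linear extension from a Hamel basis of $V$. We recall its regression formula [Kanter (1972)]. Let $\phi\ne0$ and $\phi^*=|\phi|^{q-1}\operatorname{sgn}\phi$. Differentiating the characteristic function at the multiples of $\phi$, in the direction $\psi$, shows that $\mathbb E[\langle\psi,X\rangle\mid\langle\phi,X\rangle]=0$ whenever $\int\psi\phi^*=0$. The posterior mean given $\langle\phi,X\rangle=y$ is therefore $y\phi^*/\|\phi\|_q^q$. By the equality case of Hölder's inequality, this is the solution of least $L^p$-norm.

Conversely, suppose that $J$ represents a prior of nonzero dimension for every single observation. By Lemma 3.2, applied to planar images, $\mathbb P(\langle\phi,X\rangle>t\|\phi\|_q)$ is independent of $\phi\ne0$ for each $t>0$. Hence $\mathbb E|\langle\phi,X\rangle|=C\|\phi\|_q$ with $C>0$, and $L^q[0,1]$ embeds isometrically in an $L^1$-space. Such a space has cotype two, whereas $L^q[0,1]$ does not when $q>2$. So $p\ge2$. □
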